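\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epw}{\varepsilon_{\mathrm{pw}}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\bon}{\widehat\pi_N}
\newcommand{\orc}{\pi^{\mathrm{or}}_N}
\newcommand{\rstar}{r^\star}
\newcommand{\rhat}{\widehat r}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mm}{\mathfrak{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Unif}{\mathrm{Unif}}

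\title{Sharp Win-Rate Regret for Best-of-$N$\\
and Exact Minimax Regret for Inference-Time Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-of-$N$ (BoN) draws $N$ responses from a reference model and returns the one that a learned reward model scores highest. Sriraman and Block recently bounded its win-rate regret in terms of the pairwise error $\eps$ of the reward model, and showed that it is optimal up to logarithmic factors. We determine the worst-case regret of BoN within a factor of $9$ for every comparator, every $N$ and every $\eps$, with the best possible coefficient $(N-1)/2$ on $\eps$. We then compute the minimax regret. For comparators with density ratio at most $M$ it equals $\frac12\min\{M\eps,1-1/M\}$, and for general coverage profiles we find its leading constant. It follows that tuned BoN is optimal up to a constant under $\chi^2$ coverage, but loses a factor asymptotic to $\log(1/(M\eps))$ under bounded density ratios. A simple rank-based rule removes this loss with an optimal number of samples. Finally, when win-rate is measured against another policy, we show that no assumption on that policy is needed. For small $\eps$ the minimax regret is then exactly $M^2\eps/(1+M^2\eps)$, and the same formula holds for bounded expected reward.
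\end{abstract}

\section{Introduction}

A cheap way to improve a language model is to sample several responses and let a reward model choose among them. The standard choice, Best-of-$N$ (BoN), takes the response with the highest score \cite{stiennon}. A larger $N$ makes it more likely that a good response is among the candidates. It also makes it more likely that the reward model meets a response that it badly overrates, which is known as reward-hacking \cite{gao}. A theory of BoN has to price these two effects and say whether another selection rule balances them better.

Huang et al.\ \cite{huang} studied this question for expected reward, assuming that the learned reward $\rhat$ approximates the true reward $\rstar$ in mean square, and found BoN to be suboptimal. Sriraman and Block \cite{sb} studied win-rate, assuming that $\rhat$ and $\rstar$ disagree on at most an $\eps$ fraction of the pairs drawn from the reference model $\piref$. Their main theorem bounds the regret of BoN against a comparator $\pistar$ by a constant times
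\begin{equation}\label{eq:sb}
N\eps\log(1/\eps)+\cE_{N/\log(1/\eps)}(\pistar\|\piref),
\end{equation}
where $\cE_M$ is the mass of $\pistar$ in excess of $M\piref$. They also show that any algorithm has regret of order at least $\inf_M\{M\eps+\cE_M\}$ for some comparator. These bounds differ by logarithmic factors, so they do not decide whether BoN attains the optimal rate. Their extension to win-rate against a policy $q\neq\piref$ assumes $q\le L\piref$ and grows linearly in $L$. It therefore says little when $q$ is a much stronger model, as it is in common benchmarks.

We have three main results. The first identifies the regret of BoN. Let $\Gamma_N$ be the largest amount by which $\pistar(A)$ exceeds the probability that one of $N$ reference samples lands in $A$.

\begin{theorem}[Informal version of Theorems \ref{thm:bon-ub} and \ref{thm:bon-lb}]
The regret of BoN is at most $\frac{N-1}{2}\eps+\Gamma_N$. For every comparator and every $N$, this is tight up to a universal constant.
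\end{theorem}

This bound implies \eqref{eq:sb}. Under a $\chi^2$ constraint on $\pistar$ it gives the optimal rate with no logarithm. Our second result shows that in general a logarithm cannot be avoided by BoN.

\begin{theorem}[Informal version of Proposition \ref{prop:sep} and Theorems \ref{thm:exact} and \ref{thm:tri}]
For comparators with $\pistar\le M\piref$ and small $\eps$, the minimax regret is exactly $M\eps/2$. Optimally tuned BoN is worse by a factor asymptotic to $\log(1/(M\eps))$. A rule that returns the better of two random top-ranked candidates has regret $O(M\eps)$ using $O(M\log(1/(M\eps)))$ samples, which is optimal.
\end{theorem}

The third result removes the assumption on $q$.

\begin{theorem}[Informal version of Theorems \ref{thm:q-ub} and \ref{thm:q-exact}]
Against a policy $q\le L\piref$, the minimax regret is of order $M\min\{M,L\}\eps$. Against an arbitrary policy, and for small $\eps$, it is exactly $M^2\eps/(1+M^2\eps)$.
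\end{theorem}

Thus the regret stays linear in $\eps$ even if $q$ is singular with respect to $\piref$. The reason is that pairwise accuracy forces the selected response to stochastically dominate the comparator, up to a small error.

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:bon} treats BoN, Section \ref{sec:minimax} treats optimal algorithms, and Section \ref{sec:tech} explains the main ideas of their proofs. Section \ref{sec:q} considers an arbitrary $q$, and Section \ref{sec:disc} discusses related work. Complete proofs are in the appendices.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

We work in the model of \cite{sb}, with the prompt fixed and omitted from the notation. A policy is a probability measure on a space of responses, and the rewards $\rstar,\rhat$ are real measurable functions on that space. Win-rates depend only on the orders that the rewards induce, so our examples can be rescaled to any range $[0,R_{\max}]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

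\subsection{Selection rules and win-rate}

\begin{definition}[Sample-and-evaluate \cite{huang,sb}]
An $N$-sample algorithm draws $y_1,\dots,y_N$ independently from $\piref$, observes their scores under $\rhat$, and returns one of them, possibly at random. We identify it with the law $\pihat$ of its output.
\end{definition}

Our algorithms use only the ordering of the $N$ scores. Our lower bounds hold even if the algorithm knows everything except $\rstar$ and $\pistar$. For a reward $r$ and a baseline policy $q$, put
\[
\phi_r(y,y')=\ind\{r(y)>r(y')\}+\tfrac12\ind\{r(y)=r(y')\},
\qquad
R^r_q(\pi)=\ee_{y\sim\pi,\,y'\sim q}\,\phi_r(y,y').
\]
The regret against a comparator $\pistar\ll\piref$ is $\Reg_q(\pihat)=R^{\rstar}_q(\pistar)-R^{\rstar}_q(\pihat)$. Until Section \ref{sec:q} we take $q=\piref$ and drop the subscript.

\subsection{How accurate is the reward model?}

The pairwise error is
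\[
\epw=\ee_{y,y'\sim\piref}\big|\phi_{\rhat}(y,y')-\phi_{\rstar}(y,y')\big|.
\]
We assume throughout that $\epw\le\eps$, where $0<\eps<1$. Either reward may have ties.

\subsection{How well is the comparator covered?}

Write $w^\star=d\pistar/d\piref$. We call $\pistar$ \emph{$M$-bounded} if $w^\star\le M$. The divergence used in \cite{bp,sb} is
\[
\cE_M=\cE_M(\pistar\|\piref)=\ee_{\piref}(w^\star-M)_+=\sup_A\{\pistar(A)-M\piref(A)\}.
\]
The quantity that governs BoN turns out to be
\[
\Gamma_N=\Gamma_N(\pistar\|\piref)=\sup_A\Big\{\pistar(A)-\big[1-(1-\piref(A))^N\big]\Big\}.
\]
For $M\ge1$, concavity gives $1-(1-p)^N\ge[1-(1-1/M)^N]\min\{Mp,1\}$. Hence
\begin{equation}\label{eq:gamma-em}
\Gamma_N\le\cE_M+(1-1/M)^N .
\end{equation}

A \emph{profile} is a continuous, concave, nondecreasing function $\Lambda$ on $[0,1]$ with $\Lambda(0)=0$ and $\Lambda(1)=1$. We say that $\pistar$ has profile $\Lambda$ if $\pistar(A)\le\Lambda(\piref(A))$ for all $A$. A concave function is the infimum of its supporting lines, so the least profile of $\pistar$ is
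\begin{equation}\label{eq:profile}
\Lambda(p)=\inf_{M\ge0}\{Mp+\cE_M\}.
\end{equation}
Its value at $p=\eps$ is the benchmark in the lower bound of \cite{sb}.

\section{Sharp Performance of Best-of-$N$}\label{sec:bon}

Let $\bon$ denote BoN, with ties among the candidates broken uniformly at random.

\begin{theorem}\label{thm:bon-ub}
For every $N\ge1$ and every $\pistar\ll\piref$,
\begin{equation}\label{eq:bon-ub}
\Reg(\bon)\le\frac{N-1}{2}\,\eps+\Gamma_N(\pistar\|\piref).
\end{equation}
For each $N$, the coefficient $(N-1)/2$ cannot be decreased. If $\pistar$ is $M$-bounded, then
\begin{equation}\label{eq:bon-ub-M}
\Reg(\bon)\le\tfrac12\big[(N-1)\eps+(1-1/M)^N\big].
\end{equation}
\end{theorem}

The first term in \eqref{eq:bon-ub} is the cost of selecting with $\rhat$ instead of $\rstar$. The second is the cost of having only $N$ candidates. Taking $M=\max\{1,N/\log(1/\eps)\}$ in \eqref{eq:gamma-em} recovers \eqref{eq:sb} without the logarithm in its first term. The next result shows that neither term of \eqref{eq:bon-ub} can be improved in order, whichever comparator is fixed in advance.

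\begin{theorem}\label{thm:bon-lb}
For every non-atomic $\piref$, every $\pistar\ll\piref$ and every $N\ge1$,
\[
\sup_{\rhat,\rstar:\ \epw\le\eps}\Reg(\bon)\ \ge\ \frac19\min\Big\{1,\ \frac{N-1}{2}\,\eps+\Gamma_N(\pistar\|\piref)\Big\}.
\]
\end{theorem}

Whether tuned BoN is optimal therefore depends on how $\Gamma_N$ decays. We give one case of each kind. Under $\chi^2$ coverage, the logarithm in \cite{sb} can be removed.

\begin{proposition}\label{prop:chi}
If $\ee_{\piref}(w^\star)^2\le C$, then $\Gamma_N\le C/N$, and $N=\lceil\sqrt{2C/\eps}\,\rceil$ gives $\Reg(\bon)\le\sqrt{2C\eps}$. If $1\le C\le1/\eps$, every algorithm has regret at least $\frac12\sqrt{(C-1)\eps(1-\eps)}$ on some such instance.
\end{proposition}

Under bounded density ratios a logarithm remains, even if $N$ is chosen with full knowledge of the instance.

\begin{proposition}\label{prop:sep}
Let $M\ge2$ and $\delta=M\eps\le1/4$. There is an instance with an $M$-bounded comparator on which $\inf_N\Reg(\bon)\gtrsim\delta\log(1/\delta)$. As $M\to\infty$ and $\delta\to0$, these instances satisfy
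\[
\inf_{N\ge1}\Reg(\bon)=(1+o(1))\,\frac{\delta}{2}\log\frac1\delta .
\]
\end{proposition}

This is the worst case, since \eqref{eq:bon-ub-M} with $N=\lceil M\log(1/\delta)\rceil$ gives regret at most $\frac\delta2(1+\log(1/\delta))$.

\section{Attaining the Minimax Regret}\label{sec:minimax}

We now ask what the best algorithm achieves. Let $\mm(M,\eps)$ be the infimum, over all $N$ and all $N$-sample algorithms, of the worst-case regret over instances with $\epw\le\eps$ and an $M$-bounded comparator. Define $\mm(\Lambda,\eps)$ in the same way for comparators with profile $\Lambda$.

Let $\pi_M$ be $\piref$ conditioned on its top $1/M$ fraction under $\rhat$, with randomization at the threshold. This is the quantilizer of Taylor \cite{taylor} and the $\cE_M$-regularized policy of \cite{sb}.

\begin{theorem}\label{thm:exact}
For every $M\ge1$,
\begin{equation}\label{eq:exact}
\mm(M,\eps)=\tfrac12\min\{M\eps,\ 1-1/M\}.
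\end{equation}
The first value is attained by $\pi_M$, which is a limit of $N$-sample algorithms, and the second by $\piref$. Moreover, for every profile $\Lambda$,
\begin{equation}\label{eq:exact-profile}
\tfrac12\big(\Lambda(\eps)-\eps\big)\le\mm(\Lambda,\eps)\le\tfrac12\big(\Lambda(\eps)+\Lambda(\eps)^2\big).
\end{equation}
\end{theorem}

By \eqref{eq:profile}, the minimax regret is asymptotic to $\frac12\inf_M\{M\eps+\cE_M\}$ whenever this quantity is small compared with $1$ and large compared with $\eps$. Comparing \eqref{eq:exact} with Proposition \ref{prop:sep} shows that tuned BoN misses the minimax regret by the unbounded factor $(1+o(1))\log(1/(M\eps))$.

Theorem \ref{thm:exact} places no limit on $N$. The following rule comes within a constant of \eqref{eq:exact} with few samples.

\begin{definition}[Triangular selection]
For $1\le k\le N$, sort the candidates by $\rhat$, breaking ties uniformly at random. The rule $\pihat_{N,k}$ returns the candidate that has exactly $j$ others above it with probability
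\[
c_j=\frac{2(k-j)_+}{k(k+1)},\qquad j=0,\dots,N-1 .
\]
\end{definition}

For $k<N$, this amounts to picking two of the top $k+1$ candidates at random and returning the higher one. The case $k=1$ is BoN.

\begin{theorem}\label{thm:tri}
Let $M,N\ge1$ and $k=\lceil N/(2M)\rceil$. For every $\pistar\ll\piref$,
\[
\Reg(\pihat_{N,k})\le\cE_M(\pistar\|\piref)+\tfrac52M\eps+e^{-N/(8M)} .
\]
\end{theorem}

The bound decreases in $N$, so the cost of reward-hacking stays capped as samples are added. Conversely, every $N$-sample algorithm has regret at least $\frac12(1-1/M)^N$ on some $M$-bounded instance with $\rhat=\rstar$. This is shown in the proof of \cite[Proposition 1]{sb}, and also follows from \eqref{eq:miss} below. Hence for $M\ge2$ and small $M\eps$, order $M\log(1/(M\eps))$ samples are necessary and sufficient for regret $O(M\eps)$. The guarantee of \cite[Theorem 7]{sb} has a remainder $\sqrt{M/N}$, and needs order $1/(M\eps^2)$ samples for the same regret.

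\begin{remark}
Theorem 5 of \cite{sb} states a bound of order $\cE_M+M\epw+1/N$ for uniform selection among the top $\lceil N/M\rceil$ candidates. That statement needs a hypothesis on ties. For $N=M\ge2$ and $\rhat=\rstar$ it would give regret $O(1/M)$, whereas the lower bound just quoted is at least $1/8$. The order-statistics formula in its proof is valid when $\rhat(y)$ has a continuous law. Theorem \ref{thm:tri} allows ties.
\end{remark}

\section{Proof Techniques}\label{sec:tech}

The upper bounds in \cite{sb} change measure twice, once for the comparator and once for the algorithm. Each step is charged the whole pairwise error. Our sharp constants come from charging each misordered pair only once.

\subsection{Proof Sketch of Theorem \ref{thm:bon-ub}}

We compare BoN with its oracle version $\orc$, which selects by $\rstar$. The oracle lands in a set $\{\rstar>t\}$ whenever some candidate does, so its regret is at most $\Gamma_N$. To compare $\bon$ with $\orc$, we pool the $N$ candidates with the baseline response and let each of these $N+1$ exchangeable points act as the baseline in turn. This reduces the claim to a deterministic inequality about two weak orders on $N+1$ points. If there are no ties and the favorite of $\rhat$ suffers $m$ extra defeats, then $m\le N-1$. If $m\ge1$, transitivity forces at least $m+1$ misordered pairs. The ratio $(N-1)/N$ gives the coefficient in \eqref{eq:bon-ub}, and a case analysis handles ties.

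\subsection{Proof Sketch of Theorem \ref{thm:exact}}

Let $z$ be the difference between the densities of $\pi_M$ and $\pistar$, divided by $M$. A misordered pair $(y,y')$ adds to the regret in proportion to $z(y)-z(y')$, which can be as large as $2$. We show that the total excess over $1$ is paid for by the advantage of $\pi_M$ over $\pistar$ under $\rhat$. For the lower bound, $\rhat$ is the indicator of a set of mass $1/M+M\eps$. The best responses form a subset of mass $1/M$ that the algorithm cannot locate.

\subsection{Proof Sketch of Theorem \ref{thm:tri}}

The rule uses only the top $N/(2M)$ or so candidates, while about $N/M$ candidates fall in the top $1/M$ fraction of $\piref$. By a Chernoff bound, its output lies in that fraction except with probability $e^{-N/(8M)}$. Up to this error, it dominates every $M$-bounded policy under $\rhat$. Its density is at most $4M$, so a change of measure transfers the comparison to $\rstar$.

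\section{Win-rate Against an Arbitrary Policy}\label{sec:q}

Now let the baseline satisfy $q\le L\piref$ with $L\in[1,\infty]$. The value $L=\infty$ means that $q$ is unrestricted, and in particular that it may be singular with respect to $\piref$. The pairwise error is still measured under $\piref$. The algorithms in the next theorem know neither $q$ nor $L$.

\begin{theorem}\label{thm:q-ub}
Let $M,N\ge1$ and $k=\lceil N/(2M)\rceil$. For every $\pistar\ll\piref$,
\begin{align}
\Reg_q(\bon)&\le\cE_M+(1-1/M)^N+\tfrac{\eps}{2}\min\{NM,\ L(N+M)\},\label{eq:q-bon}\\
\Reg_q(\pihat_{N,k})&\le\cE_M+e^{-N/(8M)}+M\eps\min\{2M,\ \tfrac52L\}.\label{eq:q-tri}
\end{align}
For $M\ge2$, the worst-case regret of BoN over instances with an $M$-bounded comparator and $q\le L\piref$ is, up to universal constants,
\begin{equation}\label{eq:q-bon-order}
\min\big\{1,\ (1-1/M)^N+N\min\{M,L\}\,\eps\big\}.
\end{equation}
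\end{theorem}

Theorems 6 and 7 of \cite{sb} have a factor $L$ where these bounds have $\min\{M,L\}$. The bound \eqref{eq:q-tri} also answers a question raised there about the term $\sqrt{M/N}$. With a suitable selection rule, that term becomes exponentially small without any regularity of $q$.

Let $\mm_L(M,\eps)$ be the minimax regret over $M$-bounded comparators and baselines $q\le L\piref$, so that $\mm_1=\mm$.

\begin{theorem}\label{thm:q-exact}
For $M\ge1$ and $L\in[1,\infty]$, let
\[
\Phi_L=\min\Big\{LM\eps,\ \frac{M^2\eps}{1+M^2\eps},\ 1-\frac1M\Big\}.
\]
Then $\frac12\Phi_L\le\mm_L(M,\eps)\le\Phi_L$. The left inequality is an equality for $L=1$, and the right one is an equality for $L=\infty$.
\end{theorem}

When $s=1/M+M\eps\le1$, an optimal policy for $L=\infty$ is Best-of-$2$ applied to the top $s$ fraction of $\piref$. This is the limit of $\pihat_{N,\lceil sN\rceil}$. For $M\ge2$ and $\delta=M\min\{M,L\}\eps\le1/2$, the two theorems show that the minimax regret has order $\delta$, while the worst-case regret of BoN with the best $N$ has order $\delta\log(1/\delta)$.

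\begin{remark}[Other objectives]\label{rem:utility}
We prove the upper bounds for $L=\infty$ by bounding $\pistar(G)-\pihat(G)$ over all superlevel sets $G$ of $\rstar$. They therefore hold simultaneously for all objectives $\ee_\pi h(\rstar)$ with $h:\rr\to[0,1]$ nondecreasing. Examples are the Bradley--Terry win probability against any baseline, and the expected reward when $\rstar\in[0,1]$. For the latter the minimax regret is again exactly $\Phi_\infty$ (Appendix \ref{app:q-exact}). So pairwise accuracy does control bounded expected reward, although it cannot control unbounded expected reward \cite[Proposition 3]{sb}.
\end{remark}

\section{Discussion and Related Work}\label{sec:disc}

We have found the worst-case win-rate regret of BoN for each comparator, and the exact minimax regret for bounded comparators when the baseline is $\piref$ or is unrestricted. The exact value of $\mm_L$ for $1<L<\infty$ remains open, as does the exact minimax regret for a fixed $N$.

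The separation in Proposition \ref{prop:sep} uses a binary true reward and a reward model with three score levels. Ties in $\rhat$ are needed for it. If $\rhat(y)$ has a continuous law, then $R^{\rhat}(\bon)=N/(N+1)$ \cite{beirami,gui}, so $R^{\rstar}(\bon)\ge N/(N+1)-N\eps/2$ by a change of measure. By \eqref{eq:cap} below, $N=\lceil2M-1\rceil$ then has regret at most $M\eps$ against $M$-bounded comparators. For $q=\piref$, the logarithmic loss thus concerns discrete scores, such as those given by test suites or rubrics.

\paragraph{Inference-time alignment.}
The closest work is \cite{sb}. We take from it the model, the error measure and the change-of-measure step in Lemma \ref{lem:transfer}. Its lower bound hides a good set from a constant reward model. Lemma \ref{lem:arc} adapts this idea by hiding the set inside a top score class of adjustable size. The framework goes back to \cite{huang}, and the role of $\cE_M$ in sampling to \cite{bp}. Hosseini, Mandal and Zhang \cite{hosseini} treat general preference models, with a duality-gap objective and a coverage condition over all policies.

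\paragraph{Best-of-$N$.}
Describing selection rules through the quantile of the score is standard \cite{beirami,gui,khalaf}. Khalaf et al.\ \cite{khalaf} and Misra, Ananthakrishnan and Jagadeesan \cite{misra} use it to study how true reward rises and falls with $N$. For binary true rewards, Dorner et al.\ \cite{dorner} express the accuracy of BoN and of rejection sampling through the verifier's ROC curve. They show that rejection sampling is better at equal expected cost when that curve is concave. These results describe a given joint law of the two rewards, whereas ours are worst-case bounds given only the pairwise error.

\paragraph{Sampling and ranking.}
The quantity $1-\Gamma_N$ is known as the optimal acceptance rate of speculative decoding with $N$ independent drafts \cite{khisti,hu}. We do not use that fact. The identity behind Lemma \ref{lem:inv} is the classical relation between misordered pairs and rank sums \cite{mw}. Cl\'emen\c{c}on and Vayatis \cite{cv} study related criteria that focus on the top of a ranking.

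\appendix

\section{Supporting Lemmas}

Unless stated otherwise, $y$ and $y'$ are independent draws from $\piref$.

\subsection{Elementary facts}

The function $D=\phi_{\rhat}-\phi_{\rstar}$ is antisymmetric in its two arguments, so
\begin{equation}\label{eq:half}
\ee D_+=\ee D_-=\epw/2\le\eps/2 .
\end{equation}
If $\rstar=\ind_A$, then $\phi_{\rstar}(y,y')=\frac12(1+\ind_A(y)-\ind_A(y'))$, and so
\begin{equation}\label{eq:binary}
\Reg(\pihat)=\tfrac12\big(\pistar(A)-\pihat(A)\big).
\end{equation}
If $\pistar$ is $M$-bounded, then $\piref$ is a mixture that gives weight $1/M$ to $\pistar$. Every policy has win-rate $1/2$ against itself, so
\begin{equation}\label{eq:cap}
R^{\rstar}(\pistar)\le1-\frac1{2M},\qquad R^{\rstar}(\piref)=\frac12 .
\end{equation}

An \emph{$r$-upper set} is a set $r^{-1}(J)$ with $J\subseteq\rr$ closed upward.

\begin{lemma}\label{lem:layer}
Let $\pi,\pi'$ be finite measures with $\pi(G)-\pi'(G)\le\eta$ for all $r$-upper sets $G$. Then $\int h(r)\,d\pi-\int h(r)\,d\pi'\le\eta$ for every nondecreasing $h:\rr\to[0,1]$. In particular, $R^r_q(\pi)-R^r_q(\pi')\le\eta$ for every $q$, where $R^r_q$ is extended linearly to finite measures.
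\end{lemma}

\begin{proof}
We have $\int h(r)\,d\pi=\int_0^1\pi(h(r)>t)\,dt$, and each set $\{h(r)>t\}$ is $r$-upper. For the last claim take $h(x)=q(r<x)+\frac12q(r=x)$.
\end{proof}

\subsection{Rank densities}\label{app:rank}

Let $V\sim\Unif[0,1]$ be independent of $y$, and define the randomized rank
\[
P=\piref\big(\rhat>\rhat(y)\big)+V\,\piref\big(\rhat=\rhat(y)\big).
\]
By the randomized probability integral transform, $P$ is uniform on $[0,1]$. Small ranks correspond to high scores. Almost surely, sorting independent samples by rank sorts them by $\rhat$ with uniform tie-breaking. An $\rhat$-upper set of mass $p$ agrees almost surely with the event $\{P\le p\}$.

A probability density $w$ on $[0,1]$ defines a policy $\pi[w](A)=\ee[w(P)\ind_A(y)]$. We call $w$ its \emph{rank density}, and write $W(p)=\int_0^pw$. Then $\pi[w]\le(\sup w)\,\piref$, and $\pi[w](G)=W(\piref(G))$ for every $\rhat$-upper set $G$. The policy $\pi_M$ has rank density $M\ind_{[0,1/M]}$.

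Suppose that a rule returns the candidate with $j$ others above it with probability $c_j$. Conditioning on the rank of one candidate shows that its rank density is
\begin{equation}\label{eq:bern}
w(p)=N\,\ee\, c_X,\qquad X\sim\Bin(N-1,p).
\end{equation}
By the law of large numbers, the following limits hold almost everywhere as $N\to\infty$.
\begin{itemize}
\item For uniform selection among the top $\lceil N/M\rceil$ candidates, $w\to M\ind_{[0,1/M]}$.
\item For $\pihat_{N,\lceil sN\rceil}$ with $0<s\le1$, $w(p)\to\frac2s(1-p/s)_+$.
\end{itemize}
By Scheff\'e's lemma they also hold in $L^1$. The total variation distance between $\pi[w]$ and $\pi[w']$ is at most $\frac12\|w-w'\|_1$ on every instance. We may therefore use the two limiting policies to bound the minimax regret from above.

\begin{lemma}\label{lem:transfer}
Let $w$ be a bounded nonincreasing rank density, let $M\ge1$, and let $q\le L\piref$ with $L<\infty$. Then
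\[
\Reg_q(\pi[w])\le\cE_M+1-W(1/M)+\tfrac12L\big(M+w(0)\big)\eps .
\]
\end{lemma}

\begin{proof}
Put $\eta=1-W(1/M)$. Let $\nu$ be the measure with density $\min\{w^\star,M\}$, so that $\pistar-\nu$ is a nonnegative measure of mass $\cE_M$. For an $\rhat$-upper set $G$ of mass $p$, concavity of $W$ gives
\[
\pi[w](G)\ge(1-\eta)\min\{Mp,1\}\ge\nu(G)-\eta .
\]
By Lemma \ref{lem:layer}, $R_q^{\rhat}(\nu)\le R_q^{\rhat}(\pi[w])+\eta$. Changing measure in both arguments gives
\[
R_q^{\rstar}(\nu)-R_q^{\rhat}(\nu)\le LM\,\ee D_-,\qquad
R_q^{\rhat}(\pi[w])-R_q^{\rstar}(\pi[w])\le Lw(0)\,\ee D_+ .
\]
Add these three inequalities to $R_q^{\rstar}(\pistar)\le R_q^{\rstar}(\nu)+\cE_M$ and use \eqref{eq:half}.
\end{proof}

\begin{lemma}\label{lem:triangle}
The rank density $w$ of $\pihat_{N,k}$ is nonincreasing and convex. It satisfies $w(0)=2N/(k+1)$ and
\[
1-W(p)\le\min\big\{w(p)/w(0),\ \pp(\Bin(N,p)<k)\big\}.
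\]
If $k=\lceil N/(2M)\rceil$, then $w(0)\le4M$ and $1-W(1/M)\le e^{-N/(8M)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:bern}, $w(p)=\frac{2N}{k+1}\ee(1-X/k)_+$. This is a Bernstein polynomial whose coefficient sequence is nonincreasing and convex, so $w$ has both properties. Let $X'\sim\Bin(N,p)$ count the candidates with rank at most $p$. The output has rank above $p$ exactly when its position $j$ is at least $X'$. Therefore
\[
1-W(p)=\ee\sum_{j\ge X'}c_j=\ee\,\frac{(k-X')_+(k-X'+1)}{k(k+1)}\le\ee(1-X'/k)_+ .
\]
The right side is at most $\pp(X'<k)$. It is also at most $w(p)/w(0)$, because $X'$ stochastically dominates $X$. For the last claim, $X'<k$ implies $X'<N/(2M)$. When $p=1/M$, this has probability at most $e^{-N/(8M)}$ by the multiplicative Chernoff bound.
\end{proof}

\subsection{A family of hard instances}

\begin{lemma}\label{lem:arc}
Let $0<g\le s\le1$. Take $\piref=\Unif[0,1]$, $S=[0,s)$ and $\rhat=\ind_S$, and view $S$ as a circle. For every policy $\pihat$ there is an arc $G\subseteq S$ of length $g$ with $\pihat(G)\le g/s$. The reward $\rstar=\ind_S+\ind_G$ has $\epw=g(s-g)$. If $\pistar=\Unif(G)$ and $q$ has constant density $\rho$ on $S$, then $\Reg_q(\pihat)\ge\rho(s-g)/2$.
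\end{lemma}

\begin{proof}
The average of $\pihat(G)$ over rotations of $G$ is $\pihat(S)g/s$, which gives the arc. The two rewards disagree only on pairs with one point in $G$ and one in $S\setminus G$, and there $|D|=1/2$. This gives $\epw$. A response in $G$ has win-rate $1-\rho g/2$. Any other response has win-rate at most $1-\rho g-\rho(s-g)/2$, which is smaller by $\rho s/2$. So the regret is at least $(1-g/s)\rho s/2$.
\end{proof}

In every application, $\piref$, $\rhat$ and $q$ do not depend on $G$. The output law of an algorithm is thus fixed before $G$ is chosen.

\section{Proofs for Best-of-$N$}

\subsection{Proof of Theorem \ref{thm:bon-ub}}

Recall that $\orc$ is BoN run with $\rstar$ in place of $\rhat$.

\begin{lemma}\label{lem:oracle}
For every $N\ge1$, $R^{\rstar}(\orc)-R^{\rstar}(\bon)\le\frac{N-1}{2}\epw$.
\end{lemma}

\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$. Draw $y_0,\dots,y_N$ independently from $\piref$, and write
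\[
\phi(i,j)=\phi_{\rstar}(y_i,y_j),\qquad d(i,j)=|D(y_i,y_j)|,\qquad K=\sum_{i<j}d(i,j).
\]
Let $I_j$ be the index that BoN selects when $y_j$ is left out. Put $\widehat\ell=\sum_j\ee[\phi(j,I_j)\mid y_0,\dots,y_N]$, and define $\ell^\star$ in the same way for the oracle. By exchangeability,
\[
\ee[\widehat\ell-\ell^\star]=(N+1)\big(R^{\rstar}(\orc)-R^{\rstar}(\bon)\big),\qquad
\ee K=\frac{N(N+1)}2\epw .
\]
It is therefore enough to show, for every realization, that
\begin{equation}\label{eq:comb}
\widehat\ell-\ell^\star\le\frac{N-1}{N}K .
\end{equation}
Let $S$ and $T$ be the sets of indices that maximize $\rhat$ and $\rstar$ respectively, and let $s=|S|$. Only indices in $T$ contribute to $\ell^\star$, and $\ell^\star=\max\{1,|T|/2\}$.

\medskip\noindent\emph{Case 1: $s\ge2$.}
Let $K_{\mathrm{in}}$ be the sum of $d$ over pairs within $S$, and $K_{\mathrm{out}}$ its sum over pairs with exactly one index in $S$. The index $I_j$ is uniform on $S\setminus\{j\}$. Since $\phi(i,j)+\phi(j,i)=1$, the terms with $j\in S$ contribute $s/2$ to $\widehat\ell$. For $j\notin S$ and $i\in S$ we have $\phi(j,i)=d(j,i)$. Hence
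\[
\widehat\ell=\frac s2+\frac{K_{\mathrm{out}}}{s}.
\]
There are three possibilities.
\begin{itemize}
\item If $S\subseteq T$, then $\ell^\star\ge s/2$, so $\widehat\ell-\ell^\star\le K_{\mathrm{out}}/2$.
\item If $S\cap T=\emptyset$, an index in $T$ beats all of $S$, so $K_{\mathrm{out}}\ge s$. Then $\widehat\ell-\ell^\star\le\frac{s-2}{2}+\frac{K_{\mathrm{out}}}s\le K_{\mathrm{out}}/2$.
\item Otherwise $S\cap T$ and $S\setminus T$ are both nonempty. There are at least $s-1$ pairs between them, each with $d=1/2$. So $K_{\mathrm{in}}\ge(s-1)/2$ and $\widehat\ell-\ell^\star\le\frac{s-2}{s-1}K_{\mathrm{in}}+K_{\mathrm{out}}/2$.
\end{itemize}
Since $N\ge2$ and $s\le N+1$, both $\frac12$ and $\frac{s-2}{s-1}$ are at most $\frac{N-1}N$. This proves \eqref{eq:comb}.

\medskip\noindent\emph{Case 2: $S=\{a\}$.}
Let $S'$ be the set of maximizers of $\rhat$ among the other $N$ indices. For $j\ne a$ put $x_j=\phi(j,a)=d(j,a)$. Let $\bar x$ be the average of $x_b$ over $b\in S'$, and let $x^\star=x_{j^\star}$ be the largest of all the $x_j$. We have $I_j=a$ for $j\neq a$, and $I_a$ is uniform on $S'$. Therefore $\widehat\ell=\sum_{j\ne a}x_j+1-\bar x$, and
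\[
\widehat\ell-\ell^\star\le Z:=\sum_{j\neq a}x_j-\bar x\le(N-1)x^\star .
\]
The last step holds because $Z$ is an average of sums of $N-1$ of the $x_j$.

Suppose that $b\in S'$ has $x_b<x^\star$. Then $\rstar(y_{j^\star})>\rstar(y_b)$. If $j^\star\notin S'$, this gives $d(j^\star,b)=1$. If $j^\star\in S'$, it gives $d(j^\star,b)=1/2$, and then $|S'|\ge2$. In both cases $d(j^\star,b)\ge(x^\star-x_b)/|S'|$. Summing over such $b$, the pairs that avoid $a$ contribute at least $x^\star-\bar x$ to $K$. Hence
\[
K\ge\sum_{j\ne a}x_j+x^\star-\bar x=Z+x^\star\ge\frac{N}{N-1}Z,
\]
which proves \eqref{eq:comb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bon-ub}]
An $\rstar$-upper set $G$ of mass $p$ has $\orc(G)=1-(1-p)^N\ge\pistar(G)-\Gamma_N$. Lemma \ref{lem:layer} gives $\Reg(\orc)\le\Gamma_N$, and Lemma \ref{lem:oracle} gives \eqref{eq:bon-ub}.

Now let $\pistar$ be $M$-bounded, and put $\theta=(1-1/M)^{N-1}$. Then
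\[
1-(1-p)^N\ge(1-\theta)\min\{Mp,1\}+\theta p\qquad(0\le p\le1).
\]
Indeed, the two sides agree at $0$, $1/M$ and $1$, the left side is concave, and the right side is affine between these points. So $\orc$ gives every $\rstar$-upper set at least as much mass as $(1-\theta)\pistar+\theta\piref$ does. By Lemma \ref{lem:layer} and \eqref{eq:cap},
\[
\Reg(\orc)\le\theta\big(R^{\rstar}(\pistar)-\tfrac12\big)\le\tfrac12(1-1/M)^N .
\]
Together with Lemma \ref{lem:oracle}, this gives \eqref{eq:bon-ub-M}.

To see that the coefficient is optimal, take $\piref=\Unif[0,1]$, $\rstar(y)=y$ and $\pistar=\orc$. The density $Ny^{N-1}$ of $\pistar$ is nondecreasing, so $\Gamma_N=0$. Let $\rhat(y)=y+\ind\{y<b\}$, which has $\epw=2b(1-b)$. The output of BoN is distributed as $U+b-\ind\{U>1-b\}$ with $U\sim\pistar$. Its regret is therefore $1-(1-b)^N-b$. The ratio of this to $\epw$ tends to $(N-1)/2$ as $b\to0$.
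\end{proof}

\subsection{Proof of Theorem \ref{thm:bon-lb}}

Call the supremum $\sigma$. First take $\rhat=\rstar=\ind_A$. An $N$-sample algorithm can return a point of $A$ only if it has sampled one. By \eqref{eq:binary},
\begin{equation}\label{eq:miss}
\Reg(\pihat)\ge\tfrac12\big[\pistar(A)-1+(1-\piref(A))^N\big].
\end{equation}
Optimizing over $A$ gives $2\sigma\ge\Gamma_N$.

Next let $b=\eps/2$. Since $\piref$ is non-atomic, there is a set $B$ of mass $b$ on which $w^\star$ takes its smallest values. It satisfies $\pistar(B)\le b$. Take $\rhat=\ind_B$ and $\rstar=\ind_{B^c}$, so that $\epw=2b(1-b)\le\eps$. With $x=(N-1)b$, \eqref{eq:binary} gives
\[
\Reg(\bon)\ge\tfrac12(1-b)\big[1-(1-b)^{N-1}\big]\ge\tfrac14(1-e^{-x})\ge\tfrac17\min\{1,x\}.
\]
Thus $9\sigma\ge\Gamma_N+\min\{1,x\}\ge\min\{1,x+\Gamma_N\}$. \qed

\subsection{Proof of Proposition \ref{prop:chi}}

Fix $A$, and put $x=\pistar(A)$, $p=\piref(A)$ and $n=N/C$. Cauchy--Schwarz gives $p\ge x^2/C$, so $(1-p)^N\le1/(1+Np)\le1/(1+nx^2)$. Therefore
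\[
x-1+(1-p)^N\le x-\frac{nx^2}{1+nx^2}\le\frac1n .
\]
The last inequality rearranges to $(1-x)\,nx(1-nx)\le1$, which holds because $t(1-t)\le1/4$ for all real $t$. So $\Gamma_N\le C/N$. For the stated $N$, each term of \eqref{eq:bon-ub} is at most $\sqrt{C\eps/2}$.

For the lower bound, use Lemma \ref{lem:arc} with $s=1$ and $g=\eps$. Let $\pistar$ have constant density on $G$ and on its complement, with $\pistar(G)=\eps+\sqrt{(C-1)\eps(1-\eps)}$. This is at most $1$ because $C\eps\le1$, and it gives $\ee(w^\star)^2=C$. Almost surely $\rstar=1+\ind_G$, so \eqref{eq:binary} and $\pihat(G)\le\eps$ give the claim. \qed

\subsection{Proof of Proposition \ref{prop:sep}}

Take disjoint sets $G$ and $B$ of masses $g=1/M$ and $b=\delta/(M+1)$. Let
\[
\rstar=\ind_G,\qquad\rhat=\ind_G+2\cdot\ind_B,\qquad\pistar=\piref(\cdot\mid G).
\]
Then $\epw=2bg+b(1-b-g)\le b(1+g)=\eps$. BoN lands in $G$ exactly when the sample misses $B$ and meets $G$. By \eqref{eq:binary},
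\[
2\Reg(\bon)=1-(1-b)^N+e^{-\lambda N},\qquad\text{where }\lambda=-\log(1-b-g).
\]
Put $\ell=\log(1/\delta)$ and $N_0=(\ell-\log\ell)/\lambda$. If $N\le N_0$, then $e^{-\lambda N}\ge\delta\ell$. If $N\ge N_0$, then $1-(1-b)^N\ge1-e^{-N_0b}$. So for all $N$,
\[
2\Reg(\bon)\ge\min\{\delta\ell,\ 1-e^{-N_0b}\}.
\]
Since $b+g\le5/(4M)\le5/8$, we have $\lambda\le(b+g)/(1-b-g)\le10/(3M)$. Also $b\ge2\delta/(3M)$ and $\ell-\log\ell\ge\ell/2$. Thus $N_0b\ge\delta\ell/10$, and the first claim follows because $\delta\ell\le1$.

As $M\to\infty$ and $\delta\to0$, we have $\lambda\sim1/M$ and $b\sim\delta/M$. So $N_0b\sim\delta\ell\to0$, which gives the asymptotic lower bound. The matching upper bound is \eqref{eq:bon-ub-M} with $N=\lceil M\ell\rceil$. \qed

\section{Proofs for Minimax Algorithms}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{lemma}\label{lem:quantile}
If $\pistar$ is $M$-bounded, then $\Reg(\pi_M)\le M\eps/2$.
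\end{lemma}

\begin{proof}
The case $M=1$ is trivial. Otherwise $\pi_M$ has density $Mf$, where $f=\ind\{\rhat>\lambda\}+\theta\ind\{\rhat=\lambda\}$ for some $\lambda\in\rr$ and $\theta\in[0,1]$. Put $z=f-w^\star/M$. Then $|z|\le1$ and $\ee z=0$. Moreover, $z\ge0$ on $\{\rhat>\lambda\}$ and $z\le0$ on $\{\rhat<\lambda\}$.

Let $\psi=\phi_{\rhat}-\frac12$. Using $\phi_{\rstar}=\frac12+\psi-D$ and the antisymmetry of $D$,
\begin{equation}\label{eq:split}
\frac{\Reg(\pi_M)}M=-\ee\big[z(y)\phi_{\rstar}(y,y')\big]
=\ee\big[(z(y)-z(y'))D_+(y,y')\big]-\ee\big[z(y)\psi(y,y')\big].
\end{equation}
Define $Q=\ee[z_+(y)z_-(y')\ind\{\rhat(y)>\rhat(y')\}]$. We show that the first expectation on the right is at most $\eps/2+Q$, and that the second is at least $Q$.

\medskip\noindent\emph{The first expectation.}
If $\rhat(y)<\rhat(y')$, then $D_+(y,y')=0$. If $\rhat(y)=\rhat(y')$, then $f(y)=f(y')$, so $z(y)-z(y')\le1$. If $\rhat(y)>\rhat(y')$, we use
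\[
z(y)-z(y')\le z_+(y)+z_-(y')\le1+z_+(y)z_-(y').
\]
Since $D_+\le1$, the expectation is at most $\ee D_++Q\le\eps/2+Q$.

\medskip\noindent\emph{The second expectation.}
For a bounded nondecreasing $h$, the sign pattern of $z$ gives $\ee[z\,h(\rhat)]=\ee[z\,(h(\rhat)-h(\lambda))]\ge0$. Hence $H(y')=\ee_y[z(y)\psi(y,y')]$ is nonnegative for each $y'$. Since $|z|\le1$ and $\psi$ is antisymmetric,
\[
\ee H\ge\ee\big[|z|H\big]=\ee\big[z(y)\,|z(y')|\,\psi(y,y')\big]=2\,\ee\big[z_+(y)z_-(y')\psi(y,y')\big].
\]
Wherever $z_+(y)z_-(y')>0$, we have $\rhat(y)\ge\lambda\ge\rhat(y')$, and so $2\psi(y,y')=\ind\{\rhat(y)>\rhat(y')\}$. The right side therefore equals $Q$. Substituting both bounds in \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of \eqref{eq:exact}]
Lemma \ref{lem:quantile} and the approximation in Appendix \ref{app:rank} give $\mm(M,\eps)\le M\eps/2$. By \eqref{eq:cap}, $\piref$ has regret at most $\frac12(1-1/M)$. For the lower bound, use Lemma \ref{lem:arc} with $g=1/M$, $s=\min\{1,1/M+M\eps\}$ and $\rho=1$. Then $s-g=\min\{M\eps,1-1/M\}$ and $\epw=g(s-g)\le\eps$.
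\end{proof}

\begin{proof}[Proof of \eqref{eq:exact-profile}]
For the lower bound, use Lemma \ref{lem:arc} with $s=1$ and $g=\eps$. Let $\pistar$ have density $\Lambda'$, rotated so that it starts at the initial point of $G$. Since $\Lambda'$ is nonincreasing, $\pistar$ has profile $\Lambda$. Also $\pistar(G)=\Lambda(\eps)$ and $\pihat(G)\le\eps$. Now apply \eqref{eq:binary}.

For the upper bound, we may assume $\Lambda(\eps)<1$. Let $\alpha+Mp$ be a supporting line of $\Lambda$ at $p=\eps$. Then $0\le\alpha\le\Lambda(\eps)$ and $\alpha+M\ge1$. Every comparator with profile $\Lambda$ has $\cE_M\le\alpha$, so $\min\{w^\star,M\}$ has integral at least $1-\alpha$. Scaling this function down to integral $1-\alpha$ gives a decomposition
\[
\pistar=(1-\alpha)\nu_1+\alpha\nu_2
\]
into policies, where $\nu_1$ is $M'$-bounded with $M'=M/(1-\alpha)\ge1$. Applying Lemma \ref{lem:quantile} to the comparators $\nu_1$ and $\piref$ gives
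\[
R^{\rstar}(\nu_1)-R^{\rstar}(\pi_{M'})\le\tfrac12M'\eps,\qquad
1-R^{\rstar}(\pi_{M'})\le\tfrac12+\tfrac12M'\eps .
\]
Hence $2\Reg(\pi_{M'})\le\alpha+M'\eps=\Lambda(\eps)+\alpha M'\eps$. Finally, both $\alpha$ and $M'\eps=(\Lambda(\eps)-\alpha)/(1-\alpha)$ are at most $\Lambda(\eps)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tri}}

By Lemma \ref{lem:triangle}, the rank density is nonincreasing, with $w(0)\le4M$ and $1-W(1/M)\le e^{-N/(8M)}$. Apply Lemma \ref{lem:transfer} with $L=1$. \qed

\section{Proofs for Win-rate Against an Arbitrary Policy}

\subsection{From pairwise accuracy to stochastic dominance}

The first lemma says that the responses in an $\rstar$-upper set have, on average, nearly the best possible ranks under $\rhat$.

\begin{lemma}\label{lem:inv}
Let $G$ be an $\rstar$-upper set and let $0\le g\le\piref(G)$. There is a function $\gamma:[0,1]\to[0,1]$ such that
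\[
\int_0^1\gamma=g,\qquad\int_0^1p\,\gamma(p)\,dp\le\frac{g^2+\eps}2,
\]
and $\pi[w](G)\ge\int_0^1w\gamma$ for every rank density $w$.
\end{lemma}

\begin{proof}
Let $\gamma_0(p)=\pp(y\in G\mid P=p)$. Then $\pi[w](G)=\int w\gamma_0$ and $\int\gamma_0=\piref(G)$. Choose $c$ so that $\gamma=\gamma_0\ind_{[0,c]}$ has integral $g$. Let $(y',P')$ be an independent copy of $(y,P)$. Then
\begin{align*}
\int_0^1p\,\gamma(p)\,dp-\frac{g^2}2
&=\int_0^c\gamma_0(p)\int_0^p\big(1-\gamma_0(p')\big)\,dp'\,dp\\
&\le\pp(y\in G,\ y'\notin G,\ P'<P)
=\ee\big[\ind_G(y)\ind_{G^c}(y')\,\phi_{\rhat}(y',y)\big].
\end{align*}
For $y\in G$ and $y'\notin G$ we have $\phi_{\rstar}(y',y)=0$. The last expectation is therefore at most $\ee D_+\le\eps/2$.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $w$ be a convex nonincreasing rank density with $1-W(p)\le w(p)/w(0)$ for all $p$. For every $M\ge1$ and every $\rstar$-upper set $G$,
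\[
\pistar(G)-\pi[w](G)\le\cE_M+1-W(1/M)+\tfrac12Mw(0)\,\eps .
\]
\end{lemma}

\begin{proof}
Put $g=\min\{\piref(G),1/M\}$, so that $\pistar(G)\le\cE_M+Mg$. We may assume $g>0$. Take $\gamma$ from Lemma \ref{lem:inv}, and let $\zeta=\ind_{[0,g]}-\gamma$. This function has integral zero. It is nonnegative on $[0,g]$ and nonpositive on $(g,1]$.

Let $\beta=(w(0)-w(g))/g$. By hypothesis, $0\le\beta\le w(0)W(g)/g$. By convexity, $w$ lies below the line $w(0)-\beta p$ on $[0,g]$ and above it on $[g,1]$. Hence
\[
W(g)-\pi[w](G)\le\int w\zeta\le\int\big(w(0)-\beta p\big)\zeta(p)\,dp
=\beta\Big(\int p\,\gamma(p)\,dp-\frac{g^2}2\Big)\le\frac{w(0)W(g)\,\eps}{2g}.
\]
With $\eta=1-W(1/M)$, concavity of $W$ gives $W(g)\ge(1-\eta)Mg$. Therefore
\[
\pi[w](G)\ge W(g)\Big(1-\frac{w(0)\eps}{2g}\Big)_+
\ge(1-\eta)\Big(Mg-\frac{Mw(0)\eps}2\Big)_+
\ge Mg-\frac{Mw(0)\eps}{2}-\eta,
\]
where the last step uses $Mg\le1$.
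\end{proof}

\subsection{Proof of Theorem \ref{thm:q-ub}}

By Lemma \ref{lem:triangle}, the rank density of any triangular rule satisfies the hypotheses of Lemmas \ref{lem:transfer} and \ref{lem:dom}. Combining these with Lemma \ref{lem:layer}, for every $1\le k\le N$,
\[
\Reg_q(\pihat_{N,k})\le\cE_M+1-W(1/M)+\tfrac\eps2\min\big\{Mw(0),\ L(M+w(0))\big\}.
\]
For $k=1$ we have $w(0)=N$ and $1-W(1/M)=(1-1/M)^N$, which gives \eqref{eq:q-bon}. For $k=\lceil N/(2M)\rceil$, the last claim of Lemma \ref{lem:triangle} gives \eqref{eq:q-tri}.

It remains to prove \eqref{eq:q-bon-order}. Take $q=\piref$, a set $A$ of mass $1/M$, and $\pistar=\piref(\cdot\mid A)$. By \eqref{eq:miss}, the worst-case regret is at least $\frac12(1-1/M)^N$. If $N\le M$, this is at least $1/8$, so both the worst-case regret and \eqref{eq:q-bon-order} are of order one.

Now let $N>M\ge2$ and $\kappa=\min\{M,L\}$. The upper bound follows from \eqref{eq:q-bon}. For the lower bound, we still need an instance with regret $\gtrsim\min\{1,N\kappa\eps\}$. If $\kappa<2$, Theorem \ref{thm:bon-lb} provides one with $q=\piref$. If $\kappa\ge2$, take disjoint sets $G$ and $B$ of masses $1/\kappa$ and $b=\frac12\min\{\kappa\eps,1\}$, and let
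\[
\rhat=\ind_G+2\cdot\ind_B,\qquad\rstar=2\cdot\ind_G+\ind_B,\qquad\pistar=q=\piref(\cdot\mid G).
\]
Then $\epw=2b/\kappa\le\eps$ and $R_q^{\rstar}(\pi)=\pi(G)/2$ for every $\pi$. BoN misses $G$ whenever the sample meets $B$. Its regret is therefore at least $\frac12(1-e^{-Nb})\gtrsim\min\{1,N\kappa\eps\}$. \qed

\subsection{Proof of Theorem \ref{thm:q-exact}}\label{app:q-exact}

Put $x=M^2\eps$ and $s=\min\{1,(1+x)/M\}$. Then $\Phi_\infty=1-1/(Ms)$.

\paragraph{Upper bounds.}
For $L<\infty$, Lemma \ref{lem:transfer} shows that $\pi_M$ has regret at most $LM\eps$. It remains to achieve $\Phi_\infty$ against every $q$. If $s=1$, use $\piref$: for every set $G$ of mass $p$ we have $\pistar(G)-\piref(G)\le\min\{Mp,1\}-p\le1-1/M$, and Lemma \ref{lem:layer} applies.

If $s<1$, use the rank density $w(p)=\frac2s(1-p/s)_+$, which is a limit of triangular rules by Appendix \ref{app:rank}. Let $G$ be an $\rstar$-upper set and let $g=\min\{\piref(G),1/M\}$. Since $w(p)\ge2/s-2p/s^2$, Lemma \ref{lem:inv} gives
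\[
\pistar(G)-\pi[w](G)\le Mg-\frac{2g}{s}+\frac{g^2+\eps}{s^2}.
\]
The right side is convex in $g$. It equals $x/(1+x)^2$ at $g=0$ and $x/(1+x)$ at $g=1/M$. So it is at most $x/(1+x)=\Phi_\infty$, and Lemma \ref{lem:layer} applies.

\paragraph{Lower bounds.}
Use Lemma \ref{lem:arc} with this $s$ and with $g=1/M$, so that $\epw\le\eps$. For $L<\infty$, let $q$ have density $\rho=\min\{L,1/s\}$ on $S$, and spread its remaining mass uniformly outside $S$. Since $\rho\ge1$, the density outside $S$ is at most $1$, and so $q\le L\piref$. The regret is at least
\[
\tfrac12\min\{L(s-g),\ 1-g/s\}.
\]
If $s<1$, this is $\frac12\min\{LM\eps,\Phi_\infty\}$. If $s=1$, it is $\frac12\Phi_\infty$. In both cases it is at least $\frac12\Phi_L$.

For $L=1$, note that $M\eps\le x/(1+x)$ exactly when $M\eps\le1-1/M$, and that otherwise $x/(1+x)>1-1/M$. So $\Phi_1=\min\{M\eps,1-1/M\}$, and equality is \eqref{eq:exact}.

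For $L=\infty$, redefine $\rstar(1)=3/2$ and let $q$ be the point mass at $1$. This does not change $\epw$. Every $\pi\ll\piref$ now has win-rate $\pi(G)$, so the regret is at least $1-g/s=\Phi_\infty$. \qed

\paragraph{Expected reward.}
The upper bound in Remark \ref{rem:utility} follows from the argument above and Lemma \ref{lem:layer}. For the lower bound, replace $\rstar$ in Lemma \ref{lem:arc} by $\xi\ind_S+(1-\xi)\ind_G$ with $0<\xi<1$. This induces the same order, and so has the same pairwise error. The regret in expected reward is at least $(1-\xi)(1-g/s)$, which tends to $\Phi_\infty$ as $\xi\to0$.

\end{document}
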